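# Globally optimal probability measure decomposition by gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to split a probability measure into $K$ components with small pairwise loss inside each component. Han, Ryan and Tong showed that a constrained Wasserstein gradient flow, if it exists, becomes feasible in the limit and meets a first-order condition up to $O(T^{-1/2})$ by time $T$. We construct a flow that always exists, is exactly feasible, and needs neither a log-Sobolev inequality nor a bounded kernel. Finitely many copies of it, run in parallel, reach the *global* minimum up to $7/T$ and meet the same first-order condition up to $O(1/T)$. Polynomially many copies suffice if the measure has compact support and the mixed Hessian of the kernel is negative definite on the diagonal. In that case the exponent $1/2$ improves even when the copies are run one after another. If "definite" is weakened to "semidefinite", no fully polynomial approximation scheme exists unless P = NP.

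## 1 Introduction

Online services often sort their users into groups, such as leagues in a game or segments of a market. A grouping is judged by how well the members of each group fit together. Han, Ryan and Tong (2024), henceforth HRT, modeled this task as follows. Let $\pi\in\mathcal P_2(\mathbb R^d)$ describe the population, and let $K\ge2$.

**Definition 1 (Decomposition).** A decomposition of $\pi$ consists of probability measures $\mu_1,\dots,\mu_K$ and positive weights $p_1,\dots,p_K$ with $\sum_kp_k\mu_k=\pi$.

A group incurs the loss $L(\mu)=\iint\ell\,d\mu\,d\mu$. Symmetrizing the kernel $\ell$ does not change $L$, so we take $\ell$ symmetric. Small groups are penalized by $R(p)=\theta p^{-\beta}$, where $\theta,\beta>0$.

**Problem 1 (Free weights).** Minimize $F=\sum_k\big(p_kL(\mu_k)+R(p_k)\big)$ over all decompositions.

**Problem 2 (Specified weights).** Minimize $F$ with the weights prescribed. Here we set $R=0$.

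We treat the two problems together and write $F^*$ for the optimal value. HRT give two applications.

**Example 1 (League design).** The Elo loss has kernel $\ell(x,y)=\big(\frac{x}{x+y}-\frac12\big)^2$, where $x,y>0$ are skill levels.

**Example 2 (Generalized clustering).** The variance loss has kernel $\ell(x,y)=(x-y)^\top W(x-y)$. The diagonal matrix $W$ may be indefinite.

The main result of HRT, their Theorems 2 and 3, concerns a *constraint controlled gradient flow* (CCGF) with a parameter $\alpha>0$. Suppose that $\ell$ and $\nabla\ell$ are bounded and that $\pi$ satisfies a log-Sobolev inequality. Then $\mathrm{KL}(\sum_kp_k\mu_k\|\pi)$ decays like $e^{-\alpha t}$ along the CCGF, and a first-order residual is $O(T^{-1/2})$ at some time $t\le T$. Existence of the flow is presupposed, and no bound on $F-F^*$ is given.

Our flow results use the following standing assumption.

**Assumption 1.** The measure $\pi$ has a lower semicontinuous density. The function $\ell(\cdot,y)$ is locally Lipschitz on $\mathbb R^d$ for $\pi$-a.e. $y$. Both $\ell$ and $\nabla_1\ell$ are square integrable under $\pi\otimes\pi$.

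The condition on the density is mild, since the CCGF itself evaluates $\nabla\log\pi$. The conditions on the kernel follow from those of HRT. They also cover Example 2 when $\pi$ has a fourth moment. They cover Example 1, extended as $\ell(|x|,|y|)$, when $\int y^{-2}d\pi<\infty$, because $|\partial_1\ell|\le1/y$.

### 1.1 Literature review

The CCGF goes back to Liu, Tong and Liu (2021). Cao et al. (2025) prove discrete-time stationarity bounds for a Euclidean relative. Yamamoto, Kim and Suzuki (2025) reach second-order stationary points with perturbed Wasserstein flows, without the decomposition constraint. The global results of Chizat and Bach (2018), and those of Cancès et al. (2024) for volume-constrained flows, concern convex energies. Our $F$ is generally not convex. We know of no earlier improvement of the convergence theorems of HRT.

Several of our tools are classical. Flows constrained to convex sets go back to Brézis (1973) and Henry (1973). Searching over the negative eigenspace of a quadratic objective is due to Vavasis (1992). Related schemes are those of Frieze and Kannan (1999) for dense problems and Inaba, Katoh and Imai (1994) for variance clustering. Vavasis (1993) combined grid search with descent to find stationary points faster. Our Lemma 3 is an approximate form of the weak quasi-convexity of Hardt, Ma and Recht (2018).

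For a kernel with infinitely many negative eigenvalues, spectral search needs more and more directions as the accuracy increases. Our main new ingredient is that, under a local sign condition, a *fixed* number of directions suffices. Its name and use are borrowed from determining modes and nudging in fluid dynamics (Foias and Prodi, 1967; Azouani, Olson and Titi, 2014). It rests on a growth inequality of a kind that is derived in bang-bang control from an assumed margin condition (Casas, Wachsmuth and Wachsmuth, 2017). We derive it from optimality alone, by an exchange argument in the spirit of Hartigan's method (Telgarsky and Vattani, 2010).

### 1.2 Our contributions

First, we construct a single flow that attains the guarantees of HRT under Assumption 1, with exact feasibility and a residual that tends to zero along the whole trajectory (Theorem 1). Some change of flow is necessary, because the CCGF can fail to exist (Proposition 4).

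Second, our main result (Theorem 2) runs $M(T)$ copies of this flow in parallel and gives the following guarantees.

| | HRT | Theorem 2 |
|---|---|---|
| Existence of the flow | presupposed | proved |
| Constraint violation | $O(e^{-\alpha T})$ | $0$ |
| First-order residual | $O(T^{-1/2})$ | $O(1/T)$ |
| Global gap $F-F^*$ | no bound | $7/T$ |

The number $M(T)$ is always finite. It is polynomial for a class of kernels that includes the variance loss and the Elo loss on a compact range of skills. Corollary 1 gives the rates when every copy is charged for its time.

Third, we give a discrete-time scheme that takes polynomially many steps in the inverse accuracy (Theorem 3), and we show that its strict sign condition cannot be relaxed to a weak one (Proposition 5).

Section 2 develops the structure of minimizers. Sections 3 and 4 introduce the metric and the optimality condition. Section 5 treats the flows, and Section 6 treats their implementation. The proofs are collected in the appendix.

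## 2 Structural results and interpretation

This section requires $\ell\in L^2(\pi\otimes\pi)$, but $\pi$ need not have a density. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$, summed over $k$ for $K$-tuples. Let $Aw=\int\ell(\cdot,y)w(y)\,d\pi(y)$. This is a self-adjoint Hilbert–Schmidt operator.

Decompositions correspond to *membership functions* $u=(u_k)$, with $u_k\ge0$ and $\sum_ku_k=1$, through $p_k\mu_k=u_k\pi$. Thus $p_k=\langle1,u_k\rangle$. The objective and its first variation are
$$
F(u)=\sum_k\Big(\frac{\langle u_k,Au_k\rangle}{p_k}+R(p_k)\Big),\qquad
V_k[u]=\frac{2Au_k}{p_k}-\frac{\langle u_k,Au_k\rangle}{p_k^2}+R'(p_k).
$$

Fix a feasible $u^0$, for instance a constant one. In Problem 2, let $\underline p=\min_kp_k$. In Problem 1, fix
$$
0<\underline p\le\tfrac12\big(\theta/(F(u^0)+K\|A\|)\big)^{1/\beta}.
$$
Since $|\langle u_k,Au_k\rangle|\le\|A\|p_k$, every $u$ with $F(u)\le F(u^0)$ then has all weights at least $2\underline p$.

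Let $\mathcal U$ be the set of feasible membership functions with all weights at least $\underline p$. It is convex and weakly compact, and $F$ is weakly continuous on it. Hence global minimizers exist, and they all lie in $\mathcal U$.

**Lemma 1.** Let $Y\in L^2(\pi)^K$, and let $u$ minimize $\langle Y,\cdot\rangle$ over $\mathcal U$. In Problem 1, suppose also that $F(u)\le F(u^0)$. Then there is $\psi\in\mathbb R^K$, with $\psi=0$ in Problem 1, such that
$$
P=\min_k(Y_k-\psi_k),\qquad c_k=Y_k-\psi_k-P\ge0
$$
satisfy $c_ku_k=0$ almost everywhere.

In words, each individual joins a group of least cost after prices $\psi_k$ are applied. The lemma applies to a minimizer $u^*$ of $F$, with $Y=V[u^*]$.

Let $u^*$ have weights $p$, and let $v\in\mathcal U$ have weights $q$. Define
$$
\delta=v-u^*,\qquad \rho_k=\frac{v_k}{q_k}-\frac{u^*_k}{p_k},\qquad
\Lambda(v)=\langle V[u^*],\delta\rangle,\qquad
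\mathcal N(v)=\sum_k\max\{0,-\langle\rho_k,A\rho_k\rangle\}.
$$
Here $\Lambda(v)\ge0$ is the first-order cost of moving to $v$, and $\mathcal N(v)$ measures the failure of convexity in that direction. For *features* $f=(f_1,\dots,f_n)$ in $L^2(\pi)$, let $m(u)=(\langle f_j,u_k\rangle)_{k,j}\in\mathbb R^{Kn}$.

**Definition 2 (Determining features).** The features $f$ are *$\varepsilon$-determining* if, for every minimizer $u^*$ and every $v\in\mathcal U$,
$$
\mathcal N(v)\le\tfrac13\big(\Lambda(v)+|m(\delta)|^2\big)+\varepsilon. \tag{1}
$$
A *$T$-net* consists of $(1/T)$-determining features and a finite set $\mathcal A\subset\mathbb R^{Kn}$ such that every point of $m(\mathcal U)$ is within $T^{-1/2}$ of $\mathcal A$.

The next assumption says that nearby individuals prefer to be grouped with their own kind.

**Assumption 2.** The measure $\pi$ is supported in a compact set $\mathcal X$, the kernel is $C^2$ near $\mathcal X\times\mathcal X$, and $\nabla_1\nabla_2\ell(x,x)$ is negative definite for each $x\in\mathcal X$.

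For $d=1$, this is the sign condition under which HRT obtain disjoint supports (their Proposition 1). For $d>1$ it is stronger than theirs. The Elo kernel satisfies it on compact subsets of $(0,\infty)$, since $\partial_1\partial_2\ell(x,x)=-1/(8x^2)$. So does every kernel $g(|x-y|^2)$ with $g\in C^2$ and $g'(0)>0$. The operator $A$ may have infinitely many eigenvalues of each sign.

Fix a cube $Q\supset\mathcal X$. Let $\|w\|_{BL}$ be the supremum of $\langle g,w\rangle$ over all $1$-Lipschitz $g:Q\to[-1,1]$.

**Proposition 1 (Growth at minimizers).** Under Assumption 2, there are $\zeta_1,\dots,\zeta_I\in C_c^\infty(\mathbb R^d)$ and $C_0>0$, depending only on $\ell,\mathcal X,K,\underline p$, such that for every minimizer $u^*$ and every $v\in\mathcal U$,
$$
\sum_k\|\delta_k\|_{BL}^2\le C_0\Big(\Lambda(v)+\sum_{i,k}\langle\zeta_i,\delta_k\rangle^2\Big).
$$

The minimizer need not be unique or nondegenerate. The idea is that a local exchange of members between groups gains a quadratic amount, so at a minimizer its first-order cost must be at least that large. This cost absorbs the nonconvexity in all but finitely many directions.

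**Proposition 2 (Size of nets).** For each $T\ge1$, a $T$-net can be constructed without knowing a minimizer. Its size $M(T)=|\mathcal A|$ satisfies:

- (a) $\log M(T)=O(T^2)$ in general.
- (b) $\log M(T)=O(T^{2d/(d+2)})$ if $\ell$ is Lipschitz and $\pi$ has a fourth moment. This includes the hypotheses of HRT.
- (c) $M(T)=O(T^b)$ for some $b<\infty$ if Assumption 2 holds, or if $A$ has finitely many negative eigenvalues.

Under Assumption 2, the features are $0$-determining. The features and the constants in (c) then depend only on $\ell,\mathcal X,K,\underline p$.

The variance loss has finite rank, so it falls under (c) for every $W$.

## 3 Preliminaries on linearized optimal transport

Let Assumption 1 hold. Let $H$ be the completion of $C_c^\infty(\mathbb R^d)$ under
$$
\|g\|_H^2=\int(g^2+|\nabla g|^2)\,d\pi .
$$
Let $\|\cdot\|_*$ and $(\cdot,\cdot)_*$ be the norm and inner product of the dual space $H^*\supset L^2(\pi)$. We use the same symbols for $K$-tuples, and $\langle\cdot,\cdot\rangle$ also denotes the duality pairing.

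The quantity $\|w\|_*^2$ is the least value of $\int(|\phi|^2+h^2)\,d\pi$ over representations $w\pi=-\nabla\cdot(\phi\pi)+h\pi$. It is therefore a cost for transporting and relabeling mass, with the mobility frozen at $\pi$. For $u,v\in\mathcal U$,
$$
\|u-v\|_*^2\le\|u-v\|_{L^2(\pi)}^2\le2. \tag{2}
$$

**Lemma 2.**

1. The space $H$ contains every locally Lipschitz $g$ with $g,\nabla g\in L^2(\pi)$, and it is closed under pointwise minima. Every $g\in H$ satisfies $\nabla g=0$ a.e. on $\{g=0\}$.
2. The operator $A:L^2(\pi)\to H$ is compact. The features in Proposition 2 belong to $H$.
3. The set $\mathcal U$ is compact under $\|\cdot\|_*$, and this norm induces weak-$*$ convergence in $L^\infty(\pi)$ on $\mathcal U$. The map $V:\mathcal U\to H^K$ is continuous.

## 4 Optimality condition

We first recall the residual of HRT. Let $u\in\mathcal U$ correspond to $(\mu,p)$. Consider velocities $\phi_k\in L^2(\mu_k;\mathbb R^d)$ and weight velocities $z\in\mathbb R^K$, with $z=0$ in Problem 2, such that
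$$
\sum_k\int(p_k\nabla g\cdot\phi_k+z_kg)\,d\mu_k=0\qquad\text{for all }g\in C_c^\infty(\mathbb R^d). \tag{3}
$$
The Wasserstein gradient of $L$ is $\nabla L(\mu)=2\int\nabla_1\ell(\cdot,y)\,d\mu(y)$. Define
$$
r(u)=\sup_{(\phi,z)\text{ satisfying (3)}}
\frac{\sum_k\big[p_k\int\nabla L(\mu_k)\cdot\phi_k\,d\mu_k+z_k\big(L(\mu_k)+R'(p_k)\big)\big]}
{\big(\sum_k\|\phi_k\|_{L^2(\mu_k)}^2+|z|^2\big)^{1/2}},
$$
with $0/0=0$. Differentiating the constraint shows that every tangent vector of HRT satisfies (3); see their Lemmas A.1 and A.3. Thus $r(u)$ is an upper bound for the tangent norm in their convergence theorems.

We will control a stronger quantity.

**Definition 3 (Slope).** For $u\in\mathcal U$, let
$$
\mathcal S(u)=\inf\big\{\|V[u]-Y\|_H:\ Y\in H^K,\ u\text{ minimizes }\langle Y,\cdot\rangle\text{ over }\mathcal U\big\}.
$$

**Proposition 3.** Let $u\in\mathcal U$ satisfy $F(u)\le F(u^0)$. Then:

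1. $\langle V[u],u-v\rangle\le\sqrt2\,\mathcal S(u)$ for all $v\in\mathcal U$.
2. $r(u)\le\underline p^{-1/2}\mathcal S(u)$.
3. If $\mathcal S(u)=0$ and $u^j\to u$ in $\mathcal U$, then $r(u^j)\to0$.

**Example 3 (Limits of first-order conditions).** Take Problem 2 with $\pi$ uniform on $(0,1)$, $\ell=(x-y)^2$ and $p=(\frac12,\frac12)$. Let the first group be $(0,\frac14)\cup(\frac12,\frac34)$ and the second its complement. Some Lipschitz $g$ has $g'=\nabla L(\mu_k)$ on group $k$. Identity (3) extends to this $g$, so $r=0$. However, $V_1-V_2$ is affine and nonconstant, so Lemma 1 rules out $\mathcal S=0$.

Both $r$ and $\mathcal S$ vanish at $\mu_1=\mu_2=\pi$, which *maximizes* $F$ by the law of total variance. A bound on $F-F^*$ is therefore needed to certify a useful decomposition.

## 5 Feasible gradient flow for optimal probability measure decomposition

### 5.1 An obstruction for the CCGF

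Write $\bar\mu=\sum_kp_k\mu_k$. The CCGF moves $\mu_k$ with velocity
$$
-p_k\big(\nabla L(\mu_k)+\lambda\nabla\log(\bar\mu/\pi)\big),
$$
where the scalar $\lambda(t)$ is chosen so that $\mathrm{KL}(\bar\mu\|\pi)$ decays at exactly the rate $\alpha$. A negative $\lambda$ produces a backward heat equation.

**Proposition 4.** Let $\pi=N(0,1)$, $\ell(x,y)=\frac12(\sin x+\sin y)$ and $p_k=1/K$. These data satisfy the hypotheses of HRT. For every $\alpha>0$, there are positive $C^2$ initial densities with arbitrarily small positive $\mathrm{KL}(\bar\mu\|\pi)$ from which the CCGF has no weak solution with continuous $\lambda$ on any interval $[0,t_0]$.

### 5.2 A single flow

For features in $H$ and a target $a\in\mathbb R^{Kn}$, define the *guided objective*
$$
G_a(u)=F(u)+|m(u)-a|^2 .
$$
Its first variation is $DG_a(u)_k=V_k[u]+2\sum_j(m_{kj}(u)-a_{kj})f_j$. With no features, $G_a=F$.

**Definition 4 (Feasible gradient flow).** A feasible gradient flow of $G_a$ is a $\|\cdot\|_*$-Lipschitz curve $u:[0,\infty)\to\mathcal U$ such that, for almost every $t$,
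$$
(\dot u,v-u)_*+\langle DG_a(u),v-u\rangle\ge0\qquad\text{for all }v\in\mathcal U. \tag{4}
$$

**Theorem 1.** Let Assumption 1 hold.

1. A feasible gradient flow of $G_a$ exists from every point of $\mathcal U$. Every such flow satisfies $\frac d{dt}G_a(u)=-\|\dot u\|_*^2$ almost everywhere.
2. Let $u$ be a feasible gradient flow of $F$ with $F(u(0))\le F(u^0)$. Whenever $0\le t_1<t_2$, some $t\in[t_1,t_2]$ satisfies
$$
\underline p\,r(u(t))^2\le\mathcal S(u(t))^2\le\frac{F(u(t_1))-F(u(t_2))}{t_2-t_1}.
$$
3. For the same flow, $\inf_{t\le T}r(u(t))=o(T^{-1/2})$, and $r(u(t))\to0$ as $t\to\infty$.

### 5.3 Guided flows and global optimality

If $a$ is close to the moments of a minimizer, the guided objective behaves like a convex function in the direction of that minimizer. This holds throughout $\mathcal U$.

**Lemma 3.** If the features are $\varepsilon$-determining, then for every minimizer $u^*$ and all $v\in\mathcal U$,
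$$
\langle DG_a(v),v-u^*\rangle\ge\tfrac12\big(G_a(v)-F^*-3\varepsilon-2|m(u^*)-a|^2\big).
$$

Since $m(u^*)$ is unknown, we try every target in a net.

**Algorithm 1 (Guided gradient flow).** The input is $T\ge1$ and a $T$-net from Proposition 2.

1. For each $a\in\mathcal A$, run a feasible gradient flow of $G_a$ from $u^0$ during $[0,T]$.
2. Among the endpoints and $u^0$, choose one with the least value of $F$. Call it $u(T)$.
3. For $t\ge T$, let $u(t)$ follow a feasible gradient flow of $F$.

**Theorem 2 (Main result).** Let Assumption 1 hold. For both Problem 1 and Problem 2, Algorithm 1 is well defined and has the following properties.

1. For every $t\ge T$, $u(t)$ is exactly feasible, with all weights at least $\underline p$.
2. For every $t\ge T$,
$$
F(u(t))-F^*\le\frac7T.
$$
3. For every $T'>0$, some $t\in[T,T+T']$ satisfies $\mathcal S(u(t))\le\sqrt{7/(TT')}$. In particular,
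$$
\inf_{T\le t\le2T}r(u(t))\le\frac{\sqrt{7/\underline p}}{T}.
$$
Moreover, $r(u(t))\to0$ as $t\to\infty$.
4. Step 1 uses $M(T)$ flows, with $M(T)$ as in Proposition 2. This number is polynomial in $T$ under Assumption 2 and for kernels of finite rank.

The time in Theorem 2 is parallel time. The bound of HRT is still improved if the flows are run in sequence.

**Corollary 1.** Suppose that all flows together may use total time $T_{\rm tot}\to\infty$. For a suitable $T$, Algorithm 1 visits a decomposition satisfying both bounds in the relevant row.

| Case of Proposition 2 | $F-F^*$ | $r$ and $\mathcal S$ |
|---|---|---|
| (a) | $O\big((\log T_{\rm tot})^{-1/2}\big)$ | $O\big(T_{\rm tot}^{-1/2}(\log T_{\rm tot})^{-1/4}\big)$ |
| (b) | $O\big((\log T_{\rm tot})^{-\frac12-\frac1d}\big)$ | $O\big(T_{\rm tot}^{-1/2}(\log T_{\rm tot})^{-\frac14-\frac1{2d}}\big)$ |
| (c) | $O\big(T_{\rm tot}^{-\frac1{b+1}}\big)$ | $O\big(T_{\rm tot}^{-\frac12-\frac1{2b+2}}\big)$ |

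## 6 Implementation in discrete time

Lemma 3 does not involve the metric. We may therefore replace each flow in Step 1 by the iteration of Frank and Wolfe (1956):
$$
w^i\in\operatorname*{argmin}_{w\in\mathcal U}\langle DG_a(u^i),w\rangle,\qquad
u^{i+1}=u^i+\frac4{i+4}(w^i-u^i). \tag{5}
$$
If $\pi$ is supported on $N$ data points, the minimization is a linear program with $NK$ variables.

**Theorem 3.** Fix $\ell$ and $\mathcal X$ as in Assumption 2. Fix $K$, and fix either $(\theta,\beta)$ or the prescribed weights. There are $C,b<\infty$ with the following property. For every probability measure $\pi$ on $\mathcal X$ and every $\varepsilon\in(0,1)$, running (5) over a net of targets finds a feasible decomposition with $F\le F^*+\varepsilon$ in at most $C\varepsilon^{-b-1}$ iterations in total.

The strict sign in Assumption 2 is essential.

**Proposition 5.** There is a fixed $C^2$ kernel on $\mathbb R\times\mathbb R$, with $\partial_1\partial_2\ell(x,x)\le0$ for all $x$, for which the following holds. Consider Problem 2 with $p=(\frac12,\frac12)$ and a finitely supported rational input $\pi$ on $[0,1]$. Unless P = NP, no algorithm solves it to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ and the input length.

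## 7 Conclusion

Guiding a feasible gradient flow by finitely many moments gives global optimality and a residual of order $1/T$. Under a local sign condition, the number of moments does not grow with the accuracy, so the total work is polynomial.

The exponent $b$ produced by our proof may be large, and we have not tested the method numerically. Assumption 2 also requires compact support, so part (c) of Proposition 2 does not cover the Elo loss with lognormal skills. Finding the best $b$ and treating unbounded supports remain open.

## Appendix: Omitted proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** We claim that, for a suitable $\psi$, $u$ minimizes $\langle Y-\psi,\cdot\rangle$ over *all* membership functions.

In Problem 1, the constraints $p_k\ge\underline p$ are slack at $u$, so convexity gives the claim with $\psi=0$. In Problem 2, the infimum of $\langle Y,v\rangle$ over membership functions with weights $q$ is a finite convex function of $q$ on the simplex. It has a subgradient $\psi$ at the relative interior point $p$, and this gives the claim.

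Pointwise minimization shows that the minimum equals $\int P\,d\pi$. Hence $\sum_k\langle c_k,u_k\rangle=0$, and every term is nonnegative. ∎

**Proof of Proposition 1.** After multiplying by a symmetric cutoff equal to $1$ near $\mathcal X\times\mathcal X$, we may assume $\ell\in C^2(\mathbb R^{2d})$. Choose $\omega>0$ with $\nabla_1\nabla_2\ell(x,x)\preceq-\omega\,\mathrm{Id}$ on $\mathcal X$, and put $\eta_0=\omega\underline p/(2K^2d)$.

Cover $\mathcal X$ by open balls $B_1,\dots,B_I$ with centers $x_i\in\mathcal X$, small enough that
$$
\|\nabla_1\nabla_2\ell(x,y)-\nabla_1\nabla_2\ell(x_i,x_i)\|\le\eta_0\qquad(x,y\in B_i). \tag{A.1}
$$
Choose $\zeta_i\in C_c^\infty(B_i;[0,1])$ with $\sum_i\zeta_i=1$ on $\mathcal X$. Let $c_k$ be given by Lemma 1 for $u^*$ and $Y=V[u^*]$. Then
$$
\Lambda(v)=\sum_k\langle c_k,v_k\rangle\qquad(v\in\mathcal U). \tag{A.2}
$$

*Step 1: decomposition into cycles.* Fix $i$. For $j\ne k$, let $\nu_{jk}=\zeta_iu_j^*v_k\pi$. These measures are supported in $B_i$, and
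$$
\zeta_i\delta_k\pi=\sum_{j\ne k}(\nu_{jk}-\nu_{kj}).
$$
Their total masses form a flow on the complete directed graph with $K$ nodes. The net inflow at $k$ is $\langle\zeta_i,\delta_k\rangle$.

By the flow decomposition theorem (Ahuja, Magnanti and Orlin, 1993, Theorem 3.5), this flow is a sum of at most $K^2$ weighted simple cycles and of simple paths with total weight $\frac12\sum_l|\langle\zeta_i,\delta_l\rangle|$. Let $\bar\nu_{jk}$ be the normalization of $\nu_{jk}$ whenever $\nu_{jk}\neq0$. To a cycle or path of weight $w$, assign the measure $w\bar\nu_{jk}$ on each of its arcs. A simple path enters and leaves $k$ at most once, so the paths contribute at most $\sum_l|\langle\zeta_i,\delta_l\rangle|$ to $\|\zeta_i\delta_k\|_{BL}$.

Now fix a cycle of weight $w$. For each of its arcs $(j,k)$, draw an independent point with law $\bar\nu_{jk}$. For a node $k$ on the cycle, let $X_k^+$ and $X_k^-$ be the points on its incoming and outgoing arcs, and set $Z_k=X_k^+-X_k^-$. Set $Z_k=0$ off the cycle, so that $Z\in\mathbb R^{Kd}$. The cycle contributes at most $w\,\mathbb E|Z|$ to $\|\zeta_i\delta_k\|_{BL}$.

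*Step 2: a feasible partial exchange.* Split the probability space into $2Kd$ events, according to the index and sign of a coordinate of $Z$ of largest absolute value. Fix one such event $E$, and let $s=w\,\mathbb E[|Z|1_E]$. Then
$$
\big|w\,\mathbb E[Z1_E]\big|^2\ge s^2/(Kd). \tag{A.3}
$$
Define $\delta'_k=0$ off the cycle. On the cycle, define
$$
\delta'_k\pi=w\,\mathbb P(X_k^+\in\cdot\,,E)-w\,\mathbb P(X_k^-\in\cdot\,,E).
$$
Then $\sum_k\delta'_k=0$ and $\langle1,\delta_k'\rangle=0$. Since $w\bar\nu_{jk}\le\nu_{jk}$, we also have $-u_k^*\le\delta'_k\le v_k$. Hence $u^*+\delta'$ belongs to $\mathcal U$ and has the same weights as $u^*$. By (A.2) and $c_ku_k^*=0$, it satisfies $\Lambda(u^*+\delta')\le\Lambda(v)$.

*Step 3: the quadratic gain.* Mark an independent copy of the random objects by tildes. For $k$ on the cycle,
$$
\langle\delta_k',A\delta_k'\rangle=w^2\,\mathbb E\Big[1_E1_{\tilde E}\int_0^1\!\!\int_0^1Z_k^\top\nabla_1\nabla_2\ell(X_k^-+tZ_k,\tilde X_k^-+t'\tilde Z_k)\,\tilde Z_k\,dt\,dt'\Big].
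$$
Both segments lie in $B_i$. By (A.1), the right side is at most $-\omega|w\,\mathbb E[Z_k1_E]|^2+\eta_0s^2$. Optimality of $u^*$, the bounds $\underline p\le p_k\le1$, and (A.3) now give
$$
0\le F(u^*+\delta')-F^*=\Lambda(u^*+\delta')+\sum_k\frac{\langle\delta'_k,A\delta'_k\rangle}{p_k}
\le\Lambda(v)-\frac{\omega s^2}{2Kd}.
$$
Thus $s\le\sqrt{2Kd\,\Lambda(v)/\omega}$. Summing over events, cycles and balls,
$$
\|\delta_k\|_{BL}\le2IK^3d\sqrt{2Kd\,\Lambda(v)/\omega}+\sum_{i,l}|\langle\zeta_i,\delta_l\rangle|.
$$
Squaring and summing over $k$ proves the proposition. ∎

**Proof of Proposition 2.** We use the identity
$$
\rho_k=\frac1{q_k}\Big(\delta_k-\langle1,\delta_k\rangle\frac{u_k^*}{p_k}\Big). \tag{A.4}
$$

*Part (c) under Assumption 2.* Extend $\ell$ as in the previous proof, and let $\eta=\underline p^2/(12C_0)$. Polynomials are dense in $C^2(Q\times Q)$. Choose a polynomial $\ell'$ such that $h=\ell-\ell'$, $\nabla_1h$, $\nabla_2h$ and $\nabla_1\nabla_2h$ all have norm at most $\eta$ there.

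For $w\in L^2(\pi)$, the function $\int h(\cdot,y)w(y)\,d\pi(y)$ and its gradient are bounded by $\eta\|w\|_{BL}$ on $Q$. Consequently,
$$
|\langle w,Aw\rangle|\le\eta\|w\|_{BL}^2+C\sum_j\langle g_j,w\rangle^2,
$$
where the $g_j$ are the monomials of degree at most $\deg\ell'$, including $1$. By (A.4), $\|\rho_k\|_{BL}\le2\|\delta_k\|_{BL}/\underline p$. Applying (A.4) to the monomials as well, and then Proposition 1, we get
$$
\mathcal N(v)\le\frac13\Big(\Lambda(v)+\sum_{i,k}\langle\zeta_i,\delta_k\rangle^2\Big)+C_1\sum_{j,k}\langle g_j,\delta_k\rangle^2,
$$
where $C_1$ depends only on $\ell,\mathcal X,K,\underline p$.

So the functions $\zeta_i$ and $\sqrt{3C_1}\,g_j$ are $0$-determining. Let $n$ be their number. They are bounded on $\mathcal X$, so $m(\mathcal U)$ lies in a fixed cube of $\mathbb R^{Kn}$. A regular grid gives $M(T)=O(T^{Kn/2})$.

*Spectral features.* Let $-\sigma_j$ be the negative eigenvalues of $A$, with $\sigma_1\ge\sigma_2\ge\dots$, and let $e_j$ be orthonormal eigenfunctions. Put $\tau=\underline p/(2KT)$ and $J=\#\{j:\sigma_j>\tau\}$. In $L^2(\pi)$ we have $\|u_k^*/p_k\|^2\le1/\underline p$ and $\|\rho_k\|^2\le2/\underline p$. Thus (A.4) gives
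$$
-\langle\rho_k,A\rho_k\rangle\le\frac2{\underline p^2}\sum_{j\le J}\sigma_j\langle e_j,\delta_k\rangle^2+\frac{2\|A\|}{\underline p^3}\langle1,\delta_k\rangle^2+\frac{2\tau}{\underline p}.
$$
Let $b_j=\sqrt{6\sigma_j}/\underline p$. Then the constant $\sqrt{6\|A\|/\underline p^3}$ and the functions $b_je_j$, $j\le J$, are $(1/T)$-determining. If $A$ has finitely many negative eigenvalues, $J$ is bounded, and a grid completes the proof of (c).

*Counting targets.* For each $k$, the moments of $u_k$ lie in the product of a fixed interval and the ellipsoid $\{y:\sum_{j\le J}y_j^2/b_j^2\le1\}$. It suffices to cover each of these $2K$ factors to radius $\varrho=(2KT)^{-1/2}$. Each interval needs $O(\sqrt T)$ points.

If $J\ge1$, round each point of the ellipsoid toward zero to the lattice $(\varrho/\sqrt J)\mathbb Z^J$. The point stays in the ellipsoid and moves by at most $\varrho$. Since $b_j\ge\varrho$, the number of lattice points in the ellipsoid is at most
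$$
e^J\prod_{j\le J}\sum_{z\in\mathbb Z}e^{-z^2\varrho^2/b_j^2}\le\prod_{j\le J}\frac{9b_j}{\varrho}=\prod_{j\le J}9\sqrt{\frac{6\sigma_j}{\underline p\,\tau}}.
$$
Suppose that $\sigma_j\le Cj^{-\gamma}$, and set $\bar J=(C/\tau)^{1/\gamma}$. Then $J\le\bar J$ and
$$
\sum_{j\le J}\log(\sigma_j/\tau)\le\gamma\sum_{j\le\bar J}\log(\bar J/j)\le\gamma\bar J .
$$
Hence $\log M(T)=O(T^{1/\gamma})$. As $A$ is Hilbert–Schmidt, $\gamma=1/2$ is always admissible. This proves (a).

*Part (b).* Split $\mathbb R$ into $N$ intervals whose images under $t\mapsto t/(1+|t|)$ have equal length. Their products split $\mathbb R^d$ into $N^d$ boxes. Let $\hat y$ be the point nearest the origin in the closure of the box containing $y$. The map above has derivative $(1+|t|)^{-2}$, so
$$
|y-\hat y|\le2\sqrt d\,(1+|y|)^2/N .
$$
The kernel $\ell(x,\hat y)$ has rank at most $N^d$, and it is within $C/N$ of $\ell$ in $L^2(\pi\otimes\pi)$. The singular values $s_j$ of $A$ therefore satisfy $\sum_{j>N^d}s_j^2\le C^2/N^2$. Taking $N=\lfloor(j/2)^{1/d}\rfloor$ gives $\sigma_j\le s_j=O(j^{-1/2-1/d})$, so $\gamma=\frac12+\frac1d$ is admissible.

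Finally, a log-Sobolev inequality implies Gaussian tails by Herbst's argument (Ledoux, 2001, Chapter 5). So the hypotheses of HRT imply those of (b). ∎

### A.2 Proofs for Section 3

**Proof of Lemma 2.** *Part 1.* The density is bounded below on compact subsets of the open set $\Omega$ where it is positive. Hence $H$ embeds in $W^{1,2}_{\rm loc}(\Omega)$, where gradients vanish a.e. on level sets.

Compactly supported Lipschitz functions lie in $H$ by mollification and dominated convergence. Cutoffs extend this to locally Lipschitz functions of finite norm. If $g_n\in C_c^\infty$ converge to $g$ in $H$, then $|g_n|$ is bounded in $H$ and converges to $|g|$ in $L^2(\pi)$. So $|g|\in H$, and $H$ is closed under minima.

*Part 2.* By Assumption 1 and part 1, $y\mapsto\ell(\cdot,y)$ belongs to $L^2(\pi;H)$. So $A:L^2(\pi)\to H$ is Hilbert–Schmidt, and $e_j=-Ae_j/\sigma_j\in H$. The other features lie in $H$ by part 1.

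*Part 3.* The set $\mathcal U$ is weak-$*$ sequentially compact. Let $w_n\to0$ weak-$*$ in $L^\infty(\pi)$, and choose $g_n$ in the unit ball of $H$ with $\langle g_n,w_n\rangle=\|w_n\|_*$. By Rellich's theorem on balls in $\Omega$, every subsequence of $(g_n)$ has a further subsequence converging almost everywhere. Being bounded in $L^2(\pi)$, it also converges in $L^1(\pi)$. Hence $\|w_n\|_*\to0$.

This proves compactness. Since $\|\cdot\|_*$ separates points, the two notions of convergence agree on $\mathcal U$. Continuity of $V$ follows from part 2 and $p_k\ge\underline p$. ∎

### A.3 Proofs for Section 4

**Proof of Proposition 3.** For any $Y$ admissible in Definition 3, we have $\langle V[u],u-v\rangle\le\langle V[u]-Y,u-v\rangle$. Part 1 follows from (2).

Next take any $u\in\mathcal U$, $P\in H$ and $\psi\in\mathbb R^K$, with $\psi=0$ in Problem 1. Put $\xi_k=V_k[u]-\psi_k-P$. Direct computation gives
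$$
\nabla V_k[u]=\nabla L(\mu_k),\qquad\int V_k[u]\,d\mu_k=L(\mu_k)+R'(p_k).
$$
Since $\mu_k\le\pi/\underline p$, identity (3) extends to $g=P$. Also $z\cdot\psi=0$ in both problems. So the numerator defining $r(u)$ equals $\sum_k\int(p_k\nabla\xi_k\cdot\phi_k+z_k\xi_k)\,d\mu_k$. By Cauchy–Schwarz,
$$
\underline p\,r(u)^2\le\sum_k\int(\xi_k^2+|\nabla\xi_k|^2)\,u_k\,d\pi. \tag{A.5}
$$

For part 2, let $Y$ be admissible, and take $\psi,P,c_k$ from Lemma 1. By Lemma 2, $P\in H$, and both $c_k$ and $\nabla c_k$ vanish a.e. on $\{u_k>0\}$. Since $\xi_k=V_k[u]-Y_k+c_k$, the right side of (A.5) is at most $\|V[u]-Y\|_H^2$.

For part 3, part 1 shows that $Y=V[u]$ is admissible. Fix the corresponding $\psi$ and $P$. The right side of (A.5) then vanishes at $u$. It is continuous on $\mathcal U$: along a convergent sequence, $\xi_k^2+|\nabla\xi_k|^2$ converges in $L^1(\pi)$ and the membership functions converge weak-$*$. Hence $r(u^j)\to0$. ∎

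### A.4 Proofs for Section 5

**Proof of Proposition 4.** Here $\nabla L(\mu_k)=\cos x$. Write $y=\partial_x\log(\bar\mu/\pi)$. Averaging the $K$ continuity equations gives
$$
K\partial_t\bar\mu=\lambda\,\partial_x^2\bar\mu+\partial_x\big((\cos x+\lambda x)\bar\mu\big),\qquad
\lambda=\frac{K\alpha\,\mathrm{KL}(\bar\mu\|\pi)-\int y\cos x\,d\bar\mu}{\int y^2\,d\bar\mu}.
$$
Let $g(x)=x\max\{1-x^2,0\}^3$, and let $\mu_k(0)=(1+\eta g)\pi$ with $0<\eta<1$. This is a positive probability density that is $C^2$ but not $C^\infty$. At time zero, $0<\mathrm{KL}(\bar\mu\|\pi)\le\eta^2$ and
$$
\int y\cos x\,d\bar\mu=\eta\int g(x)(\sin x+x\cos x)\,d\pi .
$$
The last integral is positive. So $\lambda(0)<0$ for all small $\eta$.

Suppose that a weak solution with continuous $\lambda$ exists, and shrink $t_0$ so that $\lambda<0$ on $[0,t_0]$. Then $w(s)=\bar\mu(t_0-s)$ solves $\partial_sw=\kappa(s)\partial_x^2w+\partial_x(hw)$. Here $\kappa$ is continuous and positive, and all $x$-derivatives of $h$ are locally bounded, uniformly in $s$.

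Suppose that $w$ is bounded in the Sobolev space $H^j_{\rm loc}(\mathbb R)$ on $[s_0,t_0]$. For a smooth cutoff $\zeta$, the distribution $(\partial_s-\kappa\partial_x^2)(\zeta w)$ is then bounded in $H^{j-1}(\mathbb R)$. Over a time $s$, the heat propagator maps $H^{j-1}$ to $H^{j+1/2}$ with the integrable norm $O(s^{-3/4})$. By Duhamel's formula, $w$ is bounded in $H^{j+1/2}_{\rm loc}$ on $[s_1,t_0]$ for each $s_1>s_0$.

Probability measures are bounded in $H^{-1}(\mathbb R)$, so we can iterate from $j=-1$. It follows that $w(t_0)=\bar\mu(0)$ is smooth, a contradiction. ∎

**Proof of Theorem 1.** *Part 1.* Write $G=G_a$. By Lemma 2, $DG$ is continuous on the compact set $\mathcal U$, so $\|DG\|_H\le B$ for some $B$. Given a starting point $y^0$ and a step $h>0$, let $y^{i+1}$ minimize $\langle DG(y^i),v\rangle+\|v-y^i\|_*^2/(2h)$ over $v\in\mathcal U$. Its optimality condition is
$$
(y^{i+1}-y^i,v-y^{i+1})_*+h\langle DG(y^i),v-y^{i+1}\rangle\ge0\qquad(v\in\mathcal U).
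$$
This gives $\|y^{i+1}-y^i\|_*\le hB$ and
$$
\tfrac12\|y^{i+1}-v\|_*^2-\tfrac12\|y^i-v\|_*^2\le h\langle DG(y^i),v-y^{i+1}\rangle .
$$
By the Arzelà–Ascoli theorem, the linear interpolants converge locally uniformly, along a sequence $h\to0$, to a $B$-Lipschitz curve $u$ in $\mathcal U$. Summing and passing to the limit gives, for all $t_1<t_2$ and $v\in\mathcal U$,
$$
\tfrac12\|u(t_2)-v\|_*^2-\tfrac12\|u(t_1)-v\|_*^2\le\int_{t_1}^{t_2}\langle DG(u),v-u\rangle\,dt. \tag{A.6}
$$
A Lipschitz curve in a Hilbert space is differentiable almost everywhere. At each such time, (A.6) gives (4). Conversely, (4) implies (A.6).

For any feasible gradient flow, insert $v=u(t\pm h)$ in (4), divide by $h$, and let $h\downarrow0$. This yields $\langle DG(u),\dot u\rangle=-\|\dot u\|_*^2$. The left side equals $\frac d{dt}G(u)$, because $DG$ is continuous and $G(v)-G(u)=\int_0^1\langle DG(u+s(v-u)),v-u\rangle\,ds$.

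*Part 2.* Let $\xi\in H^K$ represent the functional $(\dot u,\cdot)_*$. By (4), $Y=V[u]+\xi$ is admissible in Definition 3. Hence $\mathcal S(u)\le\|\dot u\|_*$ almost everywhere. The function $\|\dot u\|_*^2$ is at most its mean over $[t_1,t_2]$ on a set of positive measure. Now apply part 1 and Proposition 3.

*Part 3.* The function $F(u(t))$ is nonincreasing and bounded below, so it converges. Part 2 on $[T/2,T]$ gives the $o(T^{-1/2})$ bound.

Let $t_j\to\infty$, and pass to a subsequence with $u(t_j)\to\bar u$. By part 2, there are $s_j\in[t_j,t_j+1]$ with $\mathcal S(u(s_j))\to0$. Since $\int_{t_j}^{t_j+1}\|\dot u\|_*^2\,dt\to0$, we also have $u(s_j)\to\bar u$. Proposition 3(1) and continuity of $V$ show that $\bar u$ minimizes $\langle V[\bar u],\cdot\rangle$. Thus $\mathcal S(\bar u)=0$, and Proposition 3(3) gives $r(u(t_j))\to0$. The original sequence was arbitrary, so $r(u(t))\to0$. ∎

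**Proof of Lemma 3.** Let $\Delta=F(v)-F^*$. Expanding the quadratic terms and using convexity of $R$, first at $u^*$ and then at $v$, gives
$$
\Delta\ge\Lambda(v)+\sum_kq_k\langle\rho_k,A\rho_k\rangle,\qquad
-\Delta\ge-\langle V[v],\delta\rangle+\sum_kp_k\langle\rho_k,A\rho_k\rangle .
$$
Therefore $\Lambda(v)\le\Delta+\mathcal N(v)$ and $\langle V[v],\delta\rangle\ge\Delta-\mathcal N(v)$. Inserting the first bound in (1) yields $2\mathcal N(v)\le\Delta+|m(\delta)|^2+3\varepsilon$. The second bound then gives
$$
\langle V[v],\delta\rangle\ge\tfrac12\big(\Delta-|m(\delta)|^2-3\varepsilon\big).
$$
The guiding term contributes
$$
2(m(v)-a)\cdot m(\delta)=|m(v)-a|^2+|m(\delta)|^2-|m(u^*)-a|^2 .
$$
Add the last two displays and discard $\frac12|m(v)-a|^2+\frac12|m(\delta)|^2\ge0$. ∎

**Proof of Theorem 2.** All the flows exist and stay in $\mathcal U$, by Lemma 2 and Theorem 1. This proves part 1.

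Choose $a\in\mathcal A$ with $|m(u^*)-a|^2\le1/T$, and let $y(t)$ be its flow in Step 1. By Lemma 3 and the monotonicity of $G_a(y(t))$, for $t\le T$,
$$
\langle DG_a(y(t)),y(t)-u^*\rangle\ge\tfrac12\big(G_a(y(T))-F^*-5/T\big).
$$
By (A.6) with $v=u^*$, and by (2), the integral of the left side over $[0,T]$ is at most $1$. Hence
$$
F(u(T))\le F(y(T))\le G_a(y(T))\le F^*+7/T .
$$
The value of $F$ does not increase in Step 3, which proves part 2.

Step 2 ensures $F(u(T))\le F(u^0)$, so part 3 follows from part 2 and Theorem 1. Part 4 is Proposition 2. ∎

**Proof of Corollary 1.** Take $T'=T_{\rm tot}/2$. In cases (a), (b) and (c), let $T$ be a sufficiently small multiple of $(\log T_{\rm tot})^{1/2}$, $(\log T_{\rm tot})^{1/2+1/d}$ and $T_{\rm tot}^{1/(b+1)}$, respectively. Then $TM(T)\le T_{\rm tot}/2$ for large $T_{\rm tot}$. Apply parts 2 and 3 of Theorem 2, together with Proposition 3. ∎

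### A.5 Proofs for Section 6

**Proof of Theorem 3.** Take $u^0_k\equiv1/K$ in Problem 1 and $u_k^0\equiv p_k$ in Problem 2. Since $\ell$ is bounded on $\mathcal X^2$, we can choose $\underline p$ independently of $\pi$. Section 2 and Lemma 3 do not use a density. So Proposition 2 supplies fixed $0$-determining features and $O(T^b)$ targets in a fixed cube.

The values of $G_a$, and its second derivatives along segments in $\mathcal U$, are bounded uniformly in $\pi$ and $a$. Choose $a$ with $|m(u^*)-a|^2\le1/T$. Put $E_i=G_a(u^i)-F^*-2/T$ and $h_i=4/(i+4)$. By the choice of $w^i$ and Lemma 3,
$$
E_{i+1}\le E_i+h_i\langle DG_a(u^i),u^*-u^i\rangle+C_2h_i^2\le(1-h_i/2)E_i+C_2h_i^2 .
$$
Induction gives $E_i\le C_3/(i+4)$, where $C_3$ is a uniform upper bound for $\max\{4E_0,16C_2\}$. Take $T=4/\varepsilon$, run $\lceil2C_3/\varepsilon\rceil$ iterations for each target, and keep the endpoint with the least $F$. ∎

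**Proof of Proposition 5.** For $n\ge2$, let $\mathcal V_n\subset\mathbb R^n$ consist of the $n^2+n$ vectors $\pm\mathbf e_i$ and $\mathbf e_i-\mathbf e_j$, $i\ne j$. Divide $(\frac1{n+1},\frac1n)$ into equal intervals indexed by $a\in\mathcal V_n$, with midpoints $x_{n,a}$. In each interval place a rescaled copy $\chi_{n,a}$ of a fixed smooth bump, equal to $1$ at the midpoint. Define
$$
\Phi_n=\sum_{a\in\mathcal V_n}\chi_{n,a}\,a,\qquad\ell(x,y)=-\sum_{n\ge2}n^{-10}\,\Phi_n(x)\cdot\Phi_n(y).
$$
The intervals have length at least $1/(4n^4)$, so the $n$th term has $C^2$ norm $O(n^{-2})$. Thus $\ell\in C^2$, and $\partial_1\partial_2\ell(x,x)=-\sum_nn^{-10}|\Phi_n'(x)|^2\le0$.

Take a graph with $n$ vertices, a nonempty edge set $\mathcal E$ and maximum cut size $\mathrm{mc}$. Let $B=2|\mathcal E|^2$ and $D=nB+|\mathcal E|$. Let $\pi$ put mass $B/(2D)$ on each point $x_{n,\pm\mathbf e_i}$, and mass $1/(2D)$ on each point $x_{n,\pm(\mathbf e_i-\mathbf e_j)}$ with $ij\in\mathcal E$. Then $\int\Phi_n\,d\pi=0$.

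Feasible membership functions have the form $(\frac{1+s}2,\frac{1-s}2)$, with $|s|\le1$ and $\int s\,d\pi=0$. For these, $F=-n^{-10}|\int s\Phi_n\,d\pi|^2$. This depends only on the numbers $\frac12(s(x_{n,a})-s(x_{n,-a}))$, one for each pair $\pm a$. They range independently over $[-1,1]$, as one sees by taking $s(x_{n,-a})=-s(x_{n,a})$. A convex function on a cube is maximized at a vertex, so
$$
-n^{10}D^2F^*=\max_{t_i,t_{ij}\in\{\pm1\}}\Big|B\sum_it_i\mathbf e_i+\sum_{ij\in\mathcal E}t_{ij}(\mathbf e_i-\mathbf e_j)\Big|^2 .
$$
Expand the square. The first term is $B^2n$, the cross term has maximum $4B\,\mathrm{mc}$, and the last term lies in $[0,B]$. Hence
$$
\frac{-n^{10}D^2F^*-B^2n}{4B}\in\big[\mathrm{mc},\ \mathrm{mc}+\tfrac14\big].
$$
A solution with accuracy $\varepsilon=B/(n^{10}D^2)$ therefore determines $\mathrm{mc}$ by rounding. Both $1/\varepsilon$ and the input length are polynomial in $n$. Computing $\mathrm{mc}$ is NP-hard (Garey, Johnson and Stockmeyer, 1976), which proves the proposition. ∎
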